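# The Accuracy and Complexity of Metric and Euclidean k-Center under Adaptive Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully dynamic $k$-center clustering asks for $k$ centers that stay close to a point set undergoing insertions and deletions. A $(2+\varepsilon)$-approximation can be maintained quickly when the updates are fixed in advance. Against an adaptive adversary, the best known ratio is $4+\varepsilon$, and it has been open whether this loss is necessary. We answer the question with an idea from out-of-distribution machine unlearning: train with a trimmed statistic whose error depends only on the retained data, whichever points are later removed. In general metrics the optimal ratio is exactly $4$. We attain it with $\widetilde O(k^2)$ worst-case update time, and prove that reporting centers from the current set with any smaller ratio takes $\Omega(n^{1/3})$ time per update. In Euclidean space of any dimension $d$, the barrier disappears. For every fixed $\varepsilon$, we give a deterministic algorithm with worst-case update time $\mathrm{poly}(k)\,d\log^4 n$. Its ratio is $2+\varepsilon$ with arbitrary centers and $1+\sqrt2+\varepsilon$ with centers from the current set. No running time depends on the aspect ratio of the data.

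## 1 Introduction

A clustering of a changing dataset must be repaired as records arrive and leave. For the $k$-center objective, the static problem is well understood: a greedy procedure gives ratio $2$ (Gonzalez, 1985), and doing better in general metrics is NP-hard (Hsu and Nemhauser, 1979). Dynamic algorithms reach ratio $2+\varepsilon$ with update time near-linear in $k$ (Chan et al., 2018; Bateni et al., 2023).

These dynamic algorithms choose centers at random, so that a deletion rarely hits one. The argument fails if the updates react to the output, for instance when the owner of a record asks for its removal after seeing it published as a center. Against such an *adaptive* adversary, the best ratio known with update time polynomial in $k$, the dimension and $\log n$ is $4+\varepsilon$ (Biabani et al., 2024; Banihashem et al., 2025). Banihashem et al. single out the gap between the two settings. No lower bound has explained it for a metric that is fixed in advance.

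We approach the gap through machine unlearning. Allouah et al. (2025) show that one distant sample can make unlearning arbitrarily slow, since the running time grows with the logarithm of its distance. Their remedy is to train with the coordinate-wise trimmed mean, and to run an ordinary solver on the retained data afterwards. For $m$ vectors and $f\le m/3$, the trimmed mean $x$ satisfies (see also Allouah et al., 2023)

$$\|x-\mathrm{mean}(I)\|^2\le O(f/m)\cdot \mathrm{var}(I)\quad\text{for every subset } I \text{ of at least } m-f \text{ vectors.}\tag{1}$$

Two features of (1) matter here. It holds for all retained sets at once, so it does not matter how the deletions are chosen. Its right-hand side involves only retained points, so it does not matter how far away the deleted points are. In clustering, the first feature handles adaptivity. The second removes the usual factor $\log\Delta$ from the update time, where $\Delta$ is the aspect ratio.

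**Contributions.** We reduce dynamic clustering with worst-case update time to a static trimming procedure with these two features. For general metrics, trimmed distances give ratio $4$, improving the ratio, the dependence on $k$ and the dependence on $\Delta$ of the $(4+\varepsilon)$-approximations. We then show that $4$ is optimal, already for $k=4$ and an adversary whose only adaptive move is to delete reported centers. For Euclidean space, we extend (1) to subsets that hold only a $1/(2k)$ fraction of a suitably trimmed set. This yields a deterministic algorithm that goes below $4$, and matches the oblivious ratio $2+\varepsilon$ when centers may be placed anywhere.

### 1.1 Related Work

Bateni et al. (2023) rule out an absolute constant ratio with $\mathrm{poly}(k,\log n)$ update time when the adversary may invent distances as they are queried. This covers deterministic algorithms in general metrics. It does not cover randomized algorithms on a fixed metric, or Euclidean inputs. In the former setting, Grilnberger and Skarlatos (2026) obtain a constant ratio with near-optimal worst-case update time and constant recourse. Goranci et al. (2021) obtain ratio $2+\varepsilon$ deterministically, in time exponential in the dimension.

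**Robust representatives.** Biabani et al. (2024) and Banihashem et al. (2025) choose centers with many nearby points, separately for each guess of the optimum. The latter also use centerpoints to maintain the diameter. For $k=1$, a recent preprint (arXiv:2612.12054) maintains an enclosing ball deterministically by averaging after a trimming step. It is the closest precedent for our Euclidean result. For larger $k$, any fixed group of points may be split among all the optimal balls, so an average that only tolerates the loss of a small fraction is insufficient.

**Borrowed techniques.** Peeling a point set in layers goes back to Mettu and Plaxton (2004), and was made dynamic by Bhattacharya et al. (2023). Background rebuilding is due to Overmars and van Leeuwen (1981). We raise radii as in streaming $k$-center (Charikar et al., 1997; McCutchen and Khuller, 2008; Guha, 2009). Passing to ever smaller dense balls follows Andoni and Razenshteyn (2015), and the resulting property is a form of resilience (Steinhardt et al., 2018). To find dense balls we use greedy kernel halving (Karnin and Liberty, 2019) and Maurey's averaging argument (Pisier, 1981).

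## 2 Problem Statement

Let $(M,\mathrm{dist})$ be a finite metric space or Euclidean space $\mathbb R^d$, and let $B(x,r)$ denote a closed ball. Starting from $P_0=\varnothing$, update $t$ inserts or deletes one point and produces the set $P_t$. We are given a bound $n\ge\max\{k,2\}$ on $|P_t|$. Every inserted point has its own identifier, so locations may repeat. Define

$$\mathrm{cost}(C,P)=\max_{p\in P}\mathrm{dist}(p,C),\qquad \mathrm{OPT}(P)=\min_{C\subseteq M,\ |C|\le k}\mathrm{cost}(C,P).$$

A solution $C$ is *proper* if $C\subseteq P$. The best cost of a proper solution is $\mathrm{OPT}_{\rm in}(P)\ge \mathrm{OPT}(P)$. Our upper bounds compare with $\mathrm{OPT}$ and our lower bound with $\mathrm{OPT}_{\rm in}$, so each holds for both benchmarks.

**Definition 1 (adaptive adversary).** The metric is fixed before the algorithm starts. An *adaptive adversary* chooses each update knowing all previous outputs and all random bits used so far.

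In a general metric, the algorithm may query, at unit cost, the distance between any two points inserted so far, including deleted ones. In $\mathbb R^d$, we count arithmetic operations, comparisons, square roots, and roundings to a power of $1+\varepsilon$.

## 3 Trimming Rules & Reduction to Static Training

We first separate robust training from the scheduling of updates. Training proceeds in steps. Each step takes responsibility for some of its input points, which we call *settled*, and passes on the rest.

**Definition 2.** A *trimming rule* with rate $\beta\in(0,1]$ and cost $c\ge1$ consists of an initial state and a step procedure. Given a state and a nonempty set $U$ of at most $n$ points, a step creates a new state and settles at least $\beta|U|$ points of $U$. It takes time at most $c|U|$ and leaves the old state intact.

A *run* is a sequence of steps, beginning at the initial state, each applied to the state created by its predecessor. A run with inputs $U_1,U_2,\dots$ is *$K$-valid for $P$* if:

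1. every point of $P$ is settled by some step;
2. $|U_j\setminus P|\le |U_j|/K$ for every $j$.

In the language of unlearning, $U_j$ is a training set, $U_j\setminus P$ is its forget set, and $|U_j|/K$ is the deletion capacity required of the step.

**Proposition 1.** *For every trimming rule and integer $K\ge1$, there is a deterministic schedule of steps with worst-case update time $O(cK\beta^{-1}\log n)$. After each update $t$, it provides the final state of a run that is $K$-valid for $P_t$ and has $O(\beta^{-1}\log(nK))$ steps.*

It therefore suffices to design a rule for which every valid run determines a good clustering. The proof is in Appendix B.

## 4 General Metrics via Trimmed Distances

The distance from a point to its nearest neighbor can be changed arbitrarily by one deletion. Algorithm 1 ignores the closest neighbors and scores each point by the distance to the next one. A point with a low score then keeps many neighbors within that distance, whichever few points are deleted.

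> **Algorithm 1: Clustering via Trimmed Distances**
>
> **Input:** number of centers $k$, integer $h\ge1$.
>
> *Training step on $U$:* Draw $8kh$ independent uniform samples from $U$. Score each $p\in U$ by its distance to the $h$-th nearest sample. Settle the $\lceil |U|/2\rceil$ points of lowest score. Append the array $U$ to the state.
>
> *After each update $t$:* Draw $8kh$ fresh uniform samples from every array in the state, and discard those outside $P_t$. Run Gonzalez's algorithm on the rest and return its centers.

**Theorem 1.** *Let $T\ge1$ and $\delta\in(0,1)$. Schedule Algorithm 1 by Proposition 1, with $K=32k$ and a suitable $h=O(\log(nT/\delta))$. Against any adaptive adversary, with probability at least $1-\delta$, it returns a proper solution of cost at most $4\,\mathrm{OPT}(P_t)$ for all $t\le T$. Its worst-case update time is $O(k^2\log n\log(nT/\delta))$.*

The median score is at most twice the optimum of every admissible retained set. This is the counterpart of (1), and it is why the algorithm never guesses the optimum. The factor $4$ is the sum of two errors, one from training and one from the final solver. Our next result shows that it cannot be reduced.

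**Theorem 2.** *Let $k=4$ and $\alpha<4$. For infinitely many $n$ there is $T=O(n^4)$ with the following property. Suppose that, for every finite metric and adaptive adversary, an algorithm returns proper solutions of cost at most $\alpha\,\mathrm{OPT}_{\rm in}(P_t)$ for all $t\le T$ with probability at least $2/3$. Then, on some instance, it makes $\Omega(n^{1/3}T)$ distance queries in expectation. The adversary needs to see only the outputs.*

The hard instance hides the center of each of two clusters inside a much larger cluster. An algorithm that cannot find these centers must check its own centers against all points of the smallest cluster. The adversary keeps deleting the reported centers until the algorithm runs out of checked ones. Changing at most six unqueried distances then puts a point at distance $4$ from the solution, while the optimum remains $1$.

Theorems 1 and 2 show that the gap between oblivious and adaptive adversaries is inherent in general metrics. Table 1 compares the bounds, and the proofs are in Appendices C and D.

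| Result | Adversary | Ratio | Update time |
|---|---|---|---|
| Bateni et al. (2023) | oblivious | $2+\varepsilon$ | $\widetilde O(k)$, amortized |
| Biabani et al. (2024) | adaptive | $4+\varepsilon$ | $\widetilde O(k^6)$, amortized |
| Grilnberger and Skarlatos (2026) | adaptive | $O(1)$ | $\widetilde O(k)$, worst case |
| Theorem 1 | adaptive | $4$ | $O(k^2\log n\log(nT/\delta))$, worst case |
| Theorem 2 | adaptive | below $4$ | $\Omega(n^{1/3})$, even amortized |

*Table 1: General metrics. For earlier work, $\widetilde O$ may hide powers of $\log n$, $\log\Delta$ and $1/\varepsilon$.*

## 5 Euclidean Clustering via Robust Anchors

Theorem 2 leaves room for algorithms that use coordinates. In $\mathbb R^d$, a ball containing a set $I$ also contains its mean. A point satisfying (1) therefore lies almost inside any ball that covers the retained points, and no deletion can remove it.

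With $k$ balls, we only know that one of them contains a $1/k$ fraction of the retained points. No point satisfies (1) with a small coefficient for all such subsets, as two distant clusters show. We can, however, trim the set until it has such a point or is negligibly small in diameter.

**Proposition 2 (anchors).** *Let $0<\varepsilon\le1/20$. There is an integer $K=(k/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ for which the following holds. Given a nonempty $U\subset\mathbb R^d$ with $|U|\le n$, one can compute deterministically, in time $(k/\varepsilon)^{O(\varepsilon^{-2})}d|U|\log^3n$, an anchor $(Q,x,\rho,v,\lambda)$ with $0\le v\le\rho$ such that:*

1. *$Q\subseteq U\cap B(x,\rho)$ and $|Q|\ge4|U|/K$;*
2. *$\mathrm{var}(I)\ge v^2$ for every $I\subseteq Q$ with $|I|\ge|Q|/(2k)$;*
3. *either $\lambda=v$ and $\rho^2\le(1+6\varepsilon)v^2$, or $v=0$ and $\rho=\varepsilon\lambda$;*
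4. *$\lambda\le\mathrm{OPT}(P)$ for every $P$ with $|U\setminus P|\le|U|/K$.*

In the first case of item 3, every set $I$ in item 2 satisfies

$$\|x-\mathrm{mean}(I)\|^2\le\rho^2-v^2\le6\varepsilon\,\mathrm{var}(I),$$

which is (1) for subsets of density $1/(2k)$. In the second case, $\|x-\mathrm{mean}(I)\|\le\varepsilon\,\mathrm{OPT}(P)$. Either way, the error is controlled by the retained data alone.

Algorithm 2 runs a greedy clustering on anchors. Its state consists of a radius $r$ and a list of *entries* $(x,\rho,a,Q)$. The *reach* $a$ bounds the distance from $x$ to one of the centers of any cover by $k$ balls of radius $r$. Positive radii come from a *grid* $\{(1+\varepsilon)^{j+Hi}:i\in\mathbb Z\}$, where $H=\lceil\log_{1+\varepsilon}(1/\varepsilon)\rceil$. We run one copy of the rule for each $j\in\{0,\dots,H-1\}$.

> **Algorithm 2: Clustering via Robust Anchors**
>
> **Input:** $k$, $\varepsilon$ and a grid. Initially $r=0$ and the list is empty.
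>
> *Training step on $U$:*
>
> 1. Compute an anchor $(Q,x,\rho,v,\lambda)$ of $U$.
> 2. If $\lambda>r$, raise to the least grid value that is at least $\lambda$.
> 3. Let $Q^+$ be the set of points of $Q$ that lie in $B(x',r+a')$ for some entry $(x',\rho',a',Q')$. If $|Q^+|\ge|Q|/4$, settle $Q^+$. Otherwise, settle $Q$ and add the entry $(x,\rho,a,Q)$ with $a=\sqrt{\rho^2-v^2}+\sqrt{r^2-v^2}$.
> 4. If there are $k+1$ entries, let $D$ be the least distance between two of their points $x$. Raise to the least grid value that exceeds $r$ and is at least $D/2-2r$.
>
> *Raising to $r'$:* Set $r=r'$ and set every reach to $a=(1+2\varepsilon)r'$. Keep a maximal set of entries whose points are pairwise more than $2a$ apart.
>
> *After each update $t$:* Take the copy with the least $r$ and return the points $x$ of its entries. For a proper solution, return one point of $Q\cap P_t$ per entry instead.

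**Theorem 3.** *Let $0<\varepsilon\le1/20$, and schedule Algorithm 2 by Proposition 1 with the $K$ of Proposition 2. For every update sequence and every $t$, it returns*

- *at most $k$ points of $\mathbb R^d$ of cost at most $(2+11\varepsilon)\,\mathrm{OPT}(P_t)$, and*
- *a proper solution of cost at most $(1+\sqrt2+O(\sqrt\varepsilon))\,\mathrm{OPT}(P_t)$.*

*The algorithm is deterministic, with worst-case update time $(k/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}\,d\log^4n$.*

Rescaling $\varepsilon$ gives the ratios in Table 2. To our knowledge, no deterministic algorithm with $\mathrm{poly}(k,d,\log n)$ update time was previously known to achieve any absolute constant ratio. Since $1+\sqrt2<4$, Theorems 2 and 3 also separate Euclidean space from general metrics for proper solutions. The exponent of $k$ is large, so Theorem 1 is preferable when ratio $4$ suffices. The proofs are in Appendix E.

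| Result | Guarantee | Ratio | Update time |
|---|---|---|---|
| Goranci et al. (2021) | deterministic | $2+\varepsilon$ | exponential in $d$ |
| Banihashem et al. (2025) | randomized, adaptive | $4+\varepsilon$ | $\widetilde O(k^{2.5}d)$, amortized |
| Theorem 3, proper centers | deterministic | $1+\sqrt2+\varepsilon$ | $\mathrm{poly}(k)\,d\log^4n$, worst case |
| Theorem 3, arbitrary centers | deterministic | $2+\varepsilon$ | $\mathrm{poly}(k)\,d\log^4n$, worst case |

*Table 2: Euclidean space, for fixed $\varepsilon>0$.*

## 6 Conclusion

Trimmed statistics give clustering summaries that remain accurate after any small set of deletions, with an error measured on the retained points. In general metrics, this yields ratio $4$ against adaptive adversaries, which is optimal for proper solutions with subpolynomial update time. In Euclidean space, it yields ratio $2+\varepsilon$ without randomness.

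Several questions remain. We do not know whether proper Euclidean solutions can reach $2+\varepsilon$, or whether the update time in Theorem 3 can be made polynomial in both $k$ and $1/\varepsilon$. Our lower bound does not address algorithms that only estimate the optimal radius, or that may use deleted points as centers.

## Appendix Organization

Appendix A collects standard facts. Appendices B, C and D prove Proposition 1, Theorem 1 and Theorem 2, respectively. Appendix E proves Proposition 2 and Theorem 3.

## A Standard Facts

On a set $W$, Gonzalez's algorithm returns a proper solution of cost at most $2\,\mathrm{OPT}(W)$ in time $O(k|W|)$. If $W\subseteq P$, then $\mathrm{OPT}(W)\le\mathrm{OPT}(P)$. Order statistics can be computed deterministically in linear time.

For a binomial variable $X$, Chernoff's bounds give $\Pr[X<\mu/2]\le e^{-\mu/8}$ if $\mathbb EX\ge\mu$, and $\Pr[X\ge2\mu]\le e^{-\mu/3}$ if $\mathbb EX\le\mu$.

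For $I\subset\mathbb R^d$, let $\mathrm{var}(I)$ be the average squared distance from the points of $I$ to their mean. For every $y$,

$$\frac1{|I|}\sum_{p\in I}\|p-y\|^2=\mathrm{var}(I)+\|y-\mathrm{mean}(I)\|^2.\tag{2}$$

## B Proof of Proposition 1

A *summary with timestamp $t$* is the final state of a run, together with a set $U\subseteq P_t$ such that the run has settled all of $P_t\setminus U$. Applying a step to $U$ and removing the settled points gives another summary.

To *advance* a summary from $t'$ to $t$, remove from $U$ the points deleted in $(t',t]$, and add the points of $P_t$ inserted in that interval. We keep a log of updates and store each point's deletion time, so this costs $O(|U|+t-t')$.

**Schedule.** Let $L=\lceil\log_2n\rceil$. Each level $\ell\in\{0,\dots,L\}$ initially holds the empty summary with timestamp $0$. At each time $t$ divisible by $2^\ell$, after the jobs due at that time have finished, level $\ell$ starts a job. The job's work is spread over the next $2^\ell$ updates.

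- At level $L$, the job advances that level's latest summary to $t$. It applies no steps, so its set is $P_t$.
- At a level $\ell<L$, the job advances a copy of the latest finished summary of level $\ell+1$ to $t$. It then applies steps while $|U|>K2^{\ell+2}$.

To answer at time $t$, advance a copy of the latest finished summary of level $0$ to $t$, and apply steps until $U$ is empty.

**Validity.** Every point of $P_t$ is then settled. At any time, the latest finished summary of level $\ell$ has a timestamp less than $2^{\ell+1}$ updates old. Hence a level-$\ell$ job contributing to the answer started fewer than $\sum_{j\le\ell}2^{j+1}<2^{\ell+2}$ updates ago. The input $U$ of each of its steps therefore satisfies

$$|U\setminus P_t|<2^{\ell+2}<|U|/K.$$

The steps applied at answer time have inputs contained in $P_t$.

**Complexity.** A job at level $\ell<L$ begins its steps with at most $K2^{\ell+3}+2^{\ell+2}\le3K2^{\ell+2}$ points. It thus makes $O(1/\beta)$ steps and costs $O(cK/\beta)$ per update. Level $L$ costs $O(1)$ per update. At answer time there are at most $4K+2$ points, and their number decreases geometrically. This takes $O(\beta^{-1}\log(2K))$ steps and time $O(cK/\beta)$. Summing over the levels gives both bounds. ∎

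## C Proof of Theorem 1

**Lemma 1.** *Fix the input $U$ of a step, and let $m=|U|$. With probability at least $1-2me^{-h/6}$, the following holds simultaneously for all $P$ with $|U\setminus P|\le m/(32k)$. Every settled point has at least $m/(32k)$ points of $U\cap P$ within distance $2\,\mathrm{OPT}(P)$.*

*Proof.* For $p\in U$, let $r_-(p)$ and $r_+(p)$ be the least radii at which a ball around $p$ contains at least $m/(16k)$ and $m/(4k)$ points of $U$, respectively. The open ball of radius $r_-(p)$ receives at most $h/2$ samples in expectation. The closed ball of radius $r_+(p)$ receives at least $2h$. By Chernoff's bounds, with the stated probability,

$$r_-(p)\le\mathrm{score}(p)\le r_+(p)\quad\text{for all }p\in U.$$

This event does not involve $P$. Assume it holds, and fix an admissible $P$.

An optimal solution for $P$ partitions $U\cap P$ into at most $k$ parts of diameter at most $2\,\mathrm{OPT}(P)$. Parts with fewer than $m/(4k)$ points hold at most $m/4$ points in total. The other parts hold at least $m-m/32-m/4>m/2$ points, and each of these has $r_+(p)\le2\,\mathrm{OPT}(P)$.

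Hence every settled point $p$ satisfies $r_-(p)\le\mathrm{score}(p)\le2\,\mathrm{OPT}(P)$. At least $m/(16k)$ points of $U$ lie within that distance of $p$, and at most $m/(32k)$ of them are outside $P$. ∎

*Proof of Theorem 1.* The rule has rate $1/2$ and cost $O(kh)$.

**Approximation.** The input of each step is determined before its samples are drawn, so Lemma 1 applies conditionally on the past. Suppose its conclusion holds for every step in the run used at time $t$. Each $p\in P_t$ is settled by one of these steps. The fresh samples from that step's array are drawn after $P_t$ is determined. They miss $P_t\cap B(p,2\,\mathrm{OPT}(P_t))$ with probability at most

$$\left(1-\tfrac1{32k}\right)^{8kh}\le e^{-h/4}.$$

There are $O(T\log n)$ steps and at most $nT$ pairs $(p,t)$. A union bound makes the total failure probability at most $\delta$ for a suitable $h=O(\log(nT/\delta))$.

Outside the failure event, the surviving samples form a set $W\subseteq P_t$ with $\mathrm{cost}(W,P_t)\le2\,\mathrm{OPT}(P_t)$. The returned set $C\subseteq W$ has $\mathrm{cost}(C,W)\le2\,\mathrm{OPT}(P_t)$. The triangle inequality gives ratio $4$.

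**Complexity.** Proposition 1 gives update time $O(k^2h\log n)$ and runs of $O(\log n)$ steps. Thus $|W|=O(kh\log n)$, and Gonzalez's algorithm also takes time $O(k^2h\log n)$. ∎

## D Proof of Theorem 2

Let $R$ be a positive multiple of $10^5$, and set

$$n=R^3+R^2+R+1,\qquad S=R/100,\qquad N=R^4/10^5.$$

We may assume that every output is proper and has at most four points, by replacing any other output with an arbitrary proper solution. The instance consists of independent *episodes* on disjoint point sets. Points of different episodes are at distance $4$.

**The metric of an episode.** For $i,j\in\{1,\dots,R\}$, the episode has:

- a set $Z$ of $R^3$ points;
- points $z_i$;
- sets $Y_i$ of $R^2$ points each;
- sets $W_{ij}$ of $R$ points each.

Choose distinct $o_1,\dots,o_R\in Z$ uniformly at random. Independently for each $i$, choose distinct $o_{i1},\dots,o_{iR}\in Y_i$ uniformly at random. Join $z_i$ to all of $Z\setminus\{o_i\}$, join $o_i$ to all of $Y_i$, and join $o_{ij}$ to all of $W_{ij}$. The *plain* metric is the shortest-path metric of this graph, truncated at $4$.

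Any two points of $Z$ are at distance $2$, and $\mathrm{dist}(z_i,o_i)=3$. A point of $W_{ij}$ is at distance

- $1$ from $o_{ij}$;
- $2$ from $o_i$ and from the other points of $W_{ij}$;
- $3$ from $Y_i\setminus\{o_{ij}\}$ and from each $z_{i'}$ with $i'\ne i$;
- $4$ from all remaining points.

With probability $1/2$, the episode uses the plain metric. Otherwise it is *planted*. Choose $(i,j)$ uniformly. Then choose uniformly a pair $(p,D)$ with

$$p\in W_{ij},\qquad D\subseteq(Y_i\cup W_{ij})\setminus\{p,o_{ij}\},\qquad |D|\le4.$$

There are at most $16R^9$ such pairs. Change the distances from $p$ to $o_i$ and $o_{ij}$ to $3$, and the distances from $p$ to the points of $D$ to $4$.

The planted distances form a metric. All of them lie in $\{1,2,3,4\}$, so a violated triangle must contain $p$ and have a side of length $1$. No such side ends at $p$. It therefore suffices to check that $\mathrm{dist}(p,\cdot)$ changes by at most $1$ along every remaining edge. Outside $W_{ij}$, this function takes only the values $3$ and $4$. Every edge meeting $W_{ij}$ joins a point of value $2$ or $4$ to $o_{ij}$, whose value is $3$.

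**The updates of an episode.** Insert $Z$, run phases $i=1,\dots,R$, and delete $Z$.

In phase $i$, insert $z_i$ and $Y_i$, run subphases $j=1,\dots,R$, and delete $z_i$ and what remains of $Y_i$.

In subphase $(i,j)$, insert $W_{ij}$, play $S$ rounds, and delete what remains of $W_{ij}$. In each round, the adversary *records* the current output and deletes those of its points that lie in $Y_i\cup W_{ij}$.

At most $n$ points are present at any time, and the episode has exactly $6R^3+2R$ updates. The adversary's actions depend only on the outputs.

**Lemma 2.** *Call a deterministic strategy for one episode fast if, on the plain metric, it makes at most $N$ queries with probability at least $1/2$. With probability at least $1/(96R^9)$, a fast strategy outputs a solution of cost $4$ at a time when $\mathrm{OPT}_{\rm in}=1$.*

*Proof.* Run the strategy on the plain metric, and draw $(i,j)$ uniformly. A point is *touched* when it is an endpoint of a query or belongs to a recorded output.

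**Query counts.** By averaging, with probability at least $1/2-1/20-1/20$, phase $i$ has at most $20N/R$ queries and subphase $(i,j)$ has at most $20N/R^2$. In that case, at most $N_1$ points are touched in the phase and at most $N_2$ in the subphase, where

$$N_1=40N/R+4SR,\qquad N_2=40N/R^2+4S.$$

**The centers stay hidden.** Condition on $o_1,\dots,o_{i-1}$ and on all the points $o_{i'j'}$. Then $o_i$ is uniform over at least $R^3-R$ candidates. The transcript before phase $i$ is determined. During the phase, a query that does not have $o_i$ as an endpoint gets an answer independent of its identity. The transcript therefore follows one fixed course until $o_i$ is touched. Hence $o_i$ is among the first $N_1$ points touched in the phase with probability at most $N_1/(R^3-R)\le0.01$.

The same argument applies to $o_{ij}$. Conditionally on $o_1,\dots,o_R$ and the hidden points of earlier subphases, it is uniform over at least $R^2-R$ candidates. At most $4S(R-1)$ of them have already been deleted. The probability that $o_{ij}$ is already deleted, or is among the first $N_2$ points touched in its subphase, is at most

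$$\frac{4S(R-1)+N_2}{R^2-R}\le0.05.$$

Thus, with probability at least $1/3$, the subphase has at most $20N/R^2$ queries, and both $o_i$ and $o_{ij}$ are present and untouched throughout it. Assume this event.

**An unchecked point.** Call a point *checked* if it is an endpoint of at least $R/8$ queries in the subphase. There are at most $320N/R^3<S$ checked points. The sets deleted in the $S$ rounds are disjoint. So some round records an output $C$ for which $D=C\cap(Y_i\cup W_{ij})$ contains no checked point.

At most $4S$ points of $W_{ij}$ appear in recorded outputs, and at most $R/2$ are queried against a point of $D$ during the subphase. Since $4S+R/2<R$, some $p\in W_{ij}$ does neither.

**Planting.** Plant this pair $(p,D)$. No changed distance is queried before $C$ is recorded, so the strategy still outputs $C$. Every point of $C$ lies in $D\cup\{z_i\}\cup(Z\setminus\{o_i\})$, and hence is at distance $4$ from $p$. On the other hand, the four points $z_i,o_i,o_{ij},p$ are present and form a solution of cost $1$.

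The episode is planted with probability $1/2$, and then selects this pair with probability at least $1/(16R^9)$. Multiplying by $1/3$ proves the lemma. ∎

*Proof of Theorem 2.* Use $E=600R^9$ episodes, so that $T=E(6R^3+2R)=O(n^4)$. The whole metric is drawn before the first update. Conditionally on the algorithm's random string and on the earlier episodes, the algorithm follows a deterministic strategy in the next episode. Call that episode fast or slow according to this strategy.

By Lemma 2, a fast episode that begins with no earlier error produces the first error with probability at least $1/(96R^9)$. The expected number of such episodes is therefore at most $96R^9$. By the correctness assumption, the expected number of episodes that begin with no earlier error is at least $2E/3$. So the expected number of slow episodes is at least $2E/3-96R^9\ge E/2$.

A slow episode is plain and has more than $N$ queries with probability at least $1/4$. The expected total number of queries is thus at least

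$$EN/8=\Omega(RT)=\Omega(n^{1/3}T).$$

Some fixed metric in the support attains this bound. ∎

## E Proofs of Proposition 2 and Theorem 3

For a set $U$ of $m$ points, let $\rho_\star$ be the least radius of a ball containing at least $m/(2k)$ of them. We first estimate $\rho_\star$ within a factor that depends only on $m$.

**Lemma 3.** *In deterministic time $O(kdm\log(2m))$, one can find a ball that contains at least $m/(2k)$ points of $U$ and has radius $\sigma\le6m^2\rho_\star$.*

*Proof.* Arrange $U$ in a balanced binary tree, and identify each node with its set $V$ of points. Call $I\subseteq V$ *dense* if $|I|\ge|V|/(2k)$. Let $\sigma_V(y)$ be the least radius for which $V\cap B(y,\sigma_V(y))$ is dense.

At each node of height at most $h$, we compute a list of at most $2k$ points such that every dense $I$ has a listed point $y$ with $\mathrm{dist}(y,I)\le(3^h-1)\,\mathrm{diam}(I)$.

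A leaf lists its own point. At an internal node, scan the points listed by its children in increasing order of $\sigma_V$. Keep $y$ if $V\cap B(y,\sigma_V(y))$ is disjoint from the corresponding sets of the points already kept. At most $2k$ points are kept, and every scanned $y$ is within $2\sigma_V(y)$ of a kept point.

If $I$ is dense in $V$, its intersection with one child is dense in that child. By induction, some scanned $y$ has $\mathrm{dist}(y,I)\le(3^{h-1}-1)\,\mathrm{diam}(I)$, and so $\sigma_V(y)\le3^{h-1}\mathrm{diam}(I)$. The triangle inequality completes the induction.

At the root, there is a dense set of diameter at most $2\rho_\star$. Some listed point therefore has $\sigma_U(y)\le3^{\lceil\log_2m\rceil}\cdot2\rho_\star\le6m^2\rho_\star$. Each node costs $O(kd|V|)$. ∎

**Lemma 4.** *Let $0<\alpha\le1/2$ and $0<\varepsilon\le1$. There is $\gamma=\alpha^{O(1/\varepsilon)}$, with $\gamma\le\alpha$, such that the following holds. Given a set $U$ of $m\le n$ points and $\rho>0$, one can compute a point $y$ deterministically in time $\alpha^{-O(1/\varepsilon^2)}dm\log^2n$. If some ball of radius $\rho$ contains at least $\alpha m$ points of $U$, then $B(y,(1+\varepsilon)\rho)$ contains at least $\gamma m$.*

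*Proof.* Set

$$s=\left\lceil\tfrac2\varepsilon\ln\tfrac4{\alpha^2}\right\rceil,\qquad\gamma=\tfrac14\alpha^22^{-s},\qquad q=\left\lceil\tfrac{s}{\ln(1/\alpha)}\right\rceil=O(1/\varepsilon).$$

Then $(1+\varepsilon)^s\ge4/\alpha^2$ and $(1+1/q)^{-s}\ge\alpha$. The kernel

$$g(x,y)=\left(1+\frac{\|x-y\|^2}{\rho^2}\right)^{-s}=\frac1{(s-1)!}\int_0^\infty u^{s-1}e^{-u}e^{-u\|x-y\|^2/\rho^2}\,du$$

is a mixture of Gaussian kernels. Hence $g(x,y)=\langle\phi(x),\phi(y)\rangle$ for unit vectors $\phi(x)$ in a Hilbert space. Write $\Phi_V(y)=|V|^{-1}\sum_{p\in V}g(y,p)$.

**Compression.** We compute $W\subseteq U$ with $|W|=O(\gamma^{-2})$ and $|\Phi_W-\Phi_U|\le\gamma$ everywhere.

To halve a set $V$, form $N=\lfloor|V|/2\rfloor$ pairs, discarding one point if necessary. Split the pairs into $\lceil N/b\rceil$ blocks of at most $b$ pairs. Within a block, process the pairs in order. From each pair, keep the point for which $\phi(\text{kept})-\phi(\text{dropped})$ has nonpositive inner product with the sum of the previous differences in the block.

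Each difference has squared norm at most $2$, so the sum over a block has norm at most $\sqrt{2\min\{b,N\}}$. The mean of $\phi$ therefore moves by at most

$$2/|V|+\sqrt{2/\min\{b,N\}}.$$

Take $b=\lceil C\gamma^{-2}\log^2n\rceil$, and halve while the set has more than $C\gamma^{-2}$ points. There are at most $\log_2n$ halvings, and the terms that depend on the set size are bounded by geometric series. The total movement is $O(\gamma/\sqrt C)$, which is at most $\gamma$ for a large constant $C$. The Cauchy–Schwarz inequality gives the claim. The procedure uses $O(mb)$ kernel evaluations.

**Search.** Let $y$ maximize $\Phi_W$ among all averages of $q$ points of $W$, with repetition allowed. This takes time $\alpha^{-O(1/\varepsilon^2)}d$. We claim that $\Phi_W(y)\ge\alpha\,\Phi_W(o)$ for every $o\in\mathbb R^d$.

Give $p\in W$ the weight $w_p=g(o,p)/(\rho^2+\|p-o\|^2)$, and let $\mu$ be the weighted mean. Let $y'$ be the average of $q$ independent samples drawn in proportion to these weights. Then

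$$\mathbb E\sum_pw_p\|p-y'\|^2=\left(1+\tfrac1q\right)\sum_pw_p\|p-\mu\|^2\le\left(1+\tfrac1q\right)\sum_pw_p\|p-o\|^2.$$

Fix an outcome $y'$ meeting this bound, and put $X_p=(\rho^2+\|p-y'\|^2)/(\rho^2+\|p-o\|^2)$. Under the distribution $\nu(p)\propto g(o,p)$ on $W$, we have $\mathbb E_\nu X\le1+1/q$. Jensen's inequality proves the claim:

$$\frac{\Phi_W(y')}{\Phi_W(o)}=\mathbb E_\nu X^{-s}\ge\left(1+\tfrac1q\right)^{-s}\ge\alpha.$$

**Conclusion.** Suppose $B(o,\rho)$ contains at least $\alpha m$ points. Then $\Phi_U(o)\ge\alpha2^{-s}$, and so

$$\Phi_U(y)\ge\alpha(\alpha2^{-s}-\gamma)-\gamma\ge2\gamma.$$

A point outside $B(y,(1+\varepsilon)\rho)$ has $g(y,p)\le(2+2\varepsilon)^{-s}\le\gamma$, and every point has $g(y,p)\le1$. At least a $\gamma$ fraction of $U$ must therefore lie in this ball. ∎

*Proof of Proposition 2.* Let $m=|U|$ and $\alpha=\varepsilon/(4k)$, and take $\gamma$ from Lemma 4. Set

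$$J=\lceil\log_{1+\varepsilon}(3/\varepsilon)\rceil,\qquad K=\lceil4\gamma^{-(J+1)}\rceil.$$

A call to Lemma 4 *succeeds* if the returned ball contains a $\gamma$ fraction of its input. We check this by counting.

**Initial ball.** Apply Lemma 3. If $\sigma=0$, let $x$ be the center of the resulting ball, let $Q$ be its points, and set $\rho=v=\lambda=0$. All four items then hold.

Otherwise, call Lemma 4 on $U$ with each radius $\sigma2^{-i}$, for $0\le i\le\lceil\log_2(6m^2)\rceil$. One of these radii lies in $[\rho_\star,2\rho_\star]$, and its call succeeds. The smallest successful call thus gives a ball $B(x,\rho_0)$ with $\rho_0\le3\rho_\star$. Set $Q=U\cap B(x,\rho_0)$ and $\rho=\rho_0$.

**Trimming.** While $\rho>\varepsilon\rho_0/3$, call Lemma 4 on $Q$ with radius $\rho/(1+\varepsilon)^2$. If the call fails, stop. If it succeeds, replace $x$ by the returned point, divide $\rho$ by $1+\varepsilon$, and intersect $Q$ with the new ball $B(x,\rho)$.

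There are at most $J$ successes, so $|Q|\ge\gamma^{J+1}m\ge4m/K$. This proves item 1. In total we make $O(\log n+J)$ calls, which gives the running time.

For the other items, fix $P$ with $|U\setminus P|\le m/K\le|Q|/4$. There are two cases.

*The loop ends with $\rho\le\varepsilon\rho_0/3$.* Set $v=0$ and $\lambda=\rho/\varepsilon\le\rho_\star$. Items 2 and 3 are immediate. Some optimal ball of $P$ contains at least $|U\cap P|/k\ge m/(2k)$ points of $U$. Thus $\rho_\star\le\mathrm{OPT}(P)$, which proves item 4.

*A call fails.* Then every ball of radius $\rho/(1+\varepsilon)^2$ contains fewer than $\alpha|Q|$ points of $Q$. Set $\lambda=v=\rho/(1+\varepsilon)^{5/2}$. Item 3 follows from $(1+\varepsilon)^5\le1+6\varepsilon$.

Suppose $I\subseteq Q$ has $|I|\ge|Q|/(2k)$ and $\mathrm{var}(I)<v^2$. By Markov's inequality, at least an $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$ fraction of $I$ lies within $\rho/(1+\varepsilon)^2$ of its mean. These are at least $\alpha|Q|$ points, a contradiction. This proves item 2.

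Finally, some optimal ball of $P$ contains a set $I\subseteq Q\cap P$ with $|I|\ge|Q|/(2k)$. By (2), $v^2\le\mathrm{var}(I)\le\mathrm{OPT}(P)^2$, which proves item 4. ∎

**Lemma 5.** *For an anchor and a radius $r\ge\lambda$, let $a=\sqrt{\rho^2-v^2}+\sqrt{r^2-v^2}$. Every ball $B(o,r)$ containing at least $|Q|/(2k)$ points of $Q$ has $\|x-o\|\le a$. Moreover, $\rho\le r+a$ and*

$$\rho\le2r,\qquad a\le(1+3\varepsilon)r,\qquad a+\rho\le(\sqrt2+4\sqrt\varepsilon)\,r.\tag{3}$$

*Proof.* Let $I=Q\cap B(o,r)$, so that $\mathrm{var}(I)\ge v^2$. By (2), the mean of $I$ is within $\sqrt{\rho^2-v^2}$ of $x$ and within $\sqrt{r^2-v^2}$ of $o$. This proves the first claim. Also, $\rho\le v+\sqrt{\rho^2-v^2}\le r+a$.

If $v=0$ and $\rho=\varepsilon\lambda$, then $\rho\le\varepsilon r$ and $a\le(1+\varepsilon)r$, so (3) holds. In the other case, $v\le r$ and $\rho\le(1+3\varepsilon)v$. The Cauchy–Schwarz inequality gives

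$$a\le\sqrt{6\varepsilon}\,v+\sqrt{r^2-v^2}\le\sqrt{1+6\varepsilon}\,r,$$

$$a+\rho\le v+\sqrt{r^2-v^2}+(\sqrt{6\varepsilon}+3\varepsilon)r\le(\sqrt2+4\sqrt\varepsilon)\,r.\qquad∎$$

*Proof of Theorem 3.* Fix $P=P_t$, a grid, and a run that is $K$-valid for $P$. Every anchor in the run satisfies $|Q\setminus P|\le|Q|/4$ and $\lambda\le\mathrm{OPT}(P)$. In particular, $Q\cap P$ is nonempty.

Let $r^\star$ be the least grid value that is at least $\mathrm{OPT}(P)$, with $r^\star=0$ if $\mathrm{OPT}(P)=0$. We show that four invariants hold throughout the run.

- **(I1)** Every entry satisfies (3) for the current $r$.
- **(I2)** Every settled point lies in $B(x,r+a+5\varepsilon r)$ for some entry.
- **(I3)** In every cover of $P$ by $k$ balls of radius $r$, distinct balls can be assigned to the entries so that each assigned center is within $a$ of the entry's point $x$.
- **(I4)** $r\le r^\star$.

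They hold for the initial state.

**Raising preserves (I1)–(I3).** A raise from $r$ to $r'$ has $r\le\varepsilon r'$, by the spacing of the grid. Every entry then has $\rho\le2\varepsilon r'$ and $a=(1+2\varepsilon)r'$, which gives (I1).

A settled point was within $(2+8\varepsilon)r\le3\varepsilon r'$ of an old entry. That entry is within $2a=r'+a+2\varepsilon r'$ of a kept one. This gives (I2).

Each kept entry is within $2\varepsilon r'$ of a point of $P$. In a cover of radius $r'$, assign to the entry a ball containing that point. The center of this ball is within $a$ of the entry. Kept entries are more than $2a$ apart, so their balls are distinct. This gives (I3).

**Line 2.** Since $\lambda\le\mathrm{OPT}(P)$, this raise also preserves (I4). Afterwards $r\ge\lambda$.

**Line 3.** Settling $Q^+$ preserves all invariants. Suppose instead that an entry is added. Lemma 5 gives (I1), and it gives (I2) because $\rho\le r+a$.

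For (I3), consider a cover of $P$ by $k$ balls of radius $r$. The set $(Q\setminus Q^+)\cap P$ has at least $|Q|/2$ points, so some ball contains at least $|Q|/(2k)$ of them. By Lemma 5, its center is within $a$ of $x$. The ball assigned to an old entry lies inside $B(x',r+a')$, and hence contains no point of $Q\setminus Q^+$. The ball we found is therefore unassigned, and we assign it to the new entry.

**Line 4.** With $k+1$ entries, (I3) implies $\mathrm{OPT}(P)>r$. Each entry is within $2r$ of a point of $P$, and two of these $k+1$ points lie in a common optimal ball. Thus $\mathrm{OPT}(P)\ge D/2-2r$.

If $r=0$, every entry has $\rho=0$, and line 3 never adds the same location twice. So $D>0$, and the new radius $r'$ is well defined. In all cases $r'\le r^\star$, which gives (I4). Finally, $D\le2r'+4r\le2(1+2\varepsilon)r'$, so the raise discards at least one entry. Every step thus ends with at most $k$ entries.

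**Approximation.** The grids together contain all integer powers of $1+\varepsilon$. By (I4), the selected copy has $r\le(1+\varepsilon)\,\mathrm{OPT}(P)$. Every point of $P$ is settled, so (I1) and (I2) bound the cost of the points $x$ by

$$(2+8\varepsilon)r\le(2+11\varepsilon)\,\mathrm{OPT}(P).$$

Replacing each $x$ by a point of $Q\cap P$ moves it by at most $\rho$. The cost of the proper solution is therefore at most

$$(1+\sqrt2+4\sqrt\varepsilon+5\varepsilon)\,r\le(1+\sqrt2+O(\sqrt\varepsilon))\,\mathrm{OPT}(P).$$

**Complexity.** A step settles at least $|Q|/4\ge|U|/K$ points, so its rate is $1/K$. Entries hold their sets $Q$ by reference. By Proposition 2, the cost of the rule is $c=(k/\varepsilon)^{O(\varepsilon^{-2})}d\log^3n$. Proposition 1 gives update time $O(HcK^2\log n)$ for all copies together, which is the stated bound.

It remains to find a point of $Q\cap P_t$ quickly. Store each entry's set $Q$ as a doubly linked list of its undeleted points, and unlink a point when it is deleted. A job places each point in at most one such list, and the steps of a level-$\ell$ job are used only within $2^{\ell+2}$ updates of its start. Each point therefore belongs to $O(H\log n)$ lists that are still in use. Unlinking fits within the update time, and the first element of each list supplies the required center. ∎
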